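# A Square-Root Law for Detecting Rare Sub-Populations with Variance-Penalized Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural divergence estimator trained on two samples from the same distribution returns a positive value, because the critic fits noise. Guarantees based on uniform convergence require a real difference to exceed this overfitting level. We prove that for a rare sub-population the square root of that level, measured in numbers of samples, is enough. The test trains one variance-penalized critic and is valid in finite samples. Its power guarantee assumes nothing about the background distribution and covers near-optimally trained networks of any depth and unrestricted width with weight decay.

For critics built from $d$ features we determine the sample complexity. Detecting a sub-population of weight $\epsilon$ and variance-normalized separation $\Delta$ with error probability $e^{-t}$ takes $\Theta\big((\sqrt{dt}+t+\epsilon d)/\Delta\big)$ samples. At fixed confidence we also determine all sufficient pairs of unequal sample sizes. The case $\epsilon=1$ settles the assumption-free version of Hotelling's two-sample problem. Finally, a well-separated sub-population can be counted accurately once it contributes more than order $\sqrt d$ observations, although naming even one of its members can require order $d$.

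## 1 Introduction

Many applications of divergence estimation ask whether a sample contains something that a reference sample lacks, such as diseased cells among healthy ones or new particles among background events. The standard model is

$$Q=(1-\epsilon)P+\epsilon S, \tag{1}$$

where the background $P$, the sub-population $S$ and the weight $\epsilon$ are all unknown, and one observes samples from $Q$ and $P$.

Anonymous (2021) proposed adding a variance penalty to variational divergence estimators and used it to detect 200 leukemic cells among 20,000. Their Table 1 contains a puzzle. The estimate between two healthy samples is 0.089, and contamination raises it only to 0.100. The overfitting bias is eight times the effect, so a bound on the estimation error cannot explain the detection. It succeeds because the standard deviation under the null is only 0.009.

This suggests that detection is limited by the fluctuations of the overfitting and not by its size. That is familiar for Gaussian data, where a $\chi^2$ statistic has mean $d$ and standard deviation $\sqrt{2d}$. We show that without distributional assumptions the principle is false, even for linear critics. We also show that it becomes true, for a wide range of nonlinear critics, when the alternative is a rare sub-population. The results are as follows:

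- We prove a square-root law (Theorem 1). If the critics overfit $n$ background samples by $B/n$, then a penalized divergence of order $(\sqrt B+\epsilon B+1)/n$ is detectable. No boundedness, convexity or well-specification is needed.
- For $d$ linear features we give matching upper and lower bounds in $d$, $\epsilon$, the separation and the confidence level. At fixed confidence we do so for all pairs of sample sizes (Theorem 4). Hence every statistical term in the square-root law is necessary.
- We show that the weight $\epsilon$ can be estimated with vanishing relative error in a regime where no member of the sub-population can be identified (Theorem 6).

### 1.1 Related Work

Distribution-free tests and estimates for (1) were given by Blanchard et al. (2010) and Scott (2015). They use uniform convergence over a class of VC dimension $d$ and resolve weights of order $\sqrt{d/n}$, up to logarithms. Localizing such bounds still requires $n\epsilon\gtrsim d$. Estimation-error bounds also underlie the analyses of neural and kernel estimators by Cheng & Cloninger (2019), Sreekumar & Goldfeld (2022) and Ribero et al. (2026). Neural tests for (1) are used in particle physics (D'Agnolo & Wulzer, 2019; Chakravarti et al., 2023). We know of no distribution-free power guarantee for them below the overfitting level.

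Square-root thresholds are known under assumptions on the background. Examples include Gaussian models (Ingster & Suslina, 2003; Wei et al., 2019), linear factor models (Bai & Saranadasa, 1996), Gaussian or bounded data with Euclidean separation (Blanchard & Fermanian, 2021), and truncations of a known product measure (De et al., 2024). The closest test is the variance-normalized kernel test of Hagrass et al. (2024). Its optimal rates use bounded kernels together with smoothness or eigenfunction conditions. Theorem 4 shows that for general alternatives some restriction is unavoidable.

Several ingredients are borrowed. Mixing reference points into the test sample before training is due to Marandon et al. (2024), and Magnani et al. (2024) use conformal scores to detect and count outliers collectively. The link between least squares and variance-normalized witnesses appears in Kübler et al. (2022). We use sign symmetry as in Eaton & Efron (1970), and we represent a clipped loss by sparse offsets as in She & Owen (2011). Our capacity is an offset Rademacher complexity (Liang et al., 2015). The main new step is Lemma 9, which shows that signal and overfitting add up.

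## 2 Background on Variance-Penalized Divergences

Let $\Gamma$ be a linear space of measurable functions, called critics. A *cost* is an even function $\mathcal C:\Gamma\to[0,\infty)$ with $\mathcal C(0)=0$ and

$$\mathcal C(g+h)+\mathcal C(g-h)\le 2\,\mathcal C(g)+2\,\mathcal C(h). \tag{2}$$

Examples are $\mathcal C=0$, any seminorm and any squared Hilbert norm.

Weight decay is also a cost. Let $\Gamma$ consist of the networks of a fixed depth and arbitrary width, with any activation and a linear output. Let $\mathcal C(g)$ be $\mu$ times the infimum of the sum of squared weights over networks computing $g$. Negating the output layer shows that $\mathcal C$ is even. Placing two networks side by side shows that it is subadditive, which gives (2).

We use the variance penalty of Anonymous (2021) with a linear objective, and subtract the cost:

$$D_{\mathcal C}(Q\|P)=\sup_{g}\Big\{E_Q[g]-E_P[g]-9\big(\mathrm{Var}_Q[g]+\mathrm{Var}_P[g]\big)-\frac{\mathcal C(g)}{2n}\Big\}. \tag{3}$$

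Here $n$ is the sample size, and $g$ ranges over the critics that are square integrable under $Q$ and $P$. When $\mathcal C=0$, optimizing the scale of $g$ gives $D_{\mathcal C}=\Delta_\Gamma/36$, where

$$\Delta_\Gamma(Q,P)=\sup_g\frac{(E_Q[g]-E_P[g])^2}{\mathrm{Var}_Q[g]+\mathrm{Var}_P[g]} \tag{4}$$

and $0/0=0$. For linear functions on $\mathbb R^d$ this is the squared Mahalanobis distance between the means. Under (1), the law of total variance gives

$$(E_Q[g]-E_P[g])^2\le\frac{\epsilon}{1-\epsilon}\,\mathrm{Var}_Q[g]. \tag{5}$$

We call a sub-population *well separated* when $\Delta_\Gamma$ has the largest possible order, $\epsilon$.

## 3 Test Statistic and the Square-Root Law

### 3.1 Capacity

For pairs $(X_j,Y_j)$ write $a_j(g)=g(X_j)-g(Y_j)$. Given $N$ independent pairs from $P\times P$, define

$$G_N=\sup_{g\in\Gamma}\Big\{\sum_{j\le N}\big(4a_j(g)-\tfrac12a_j(g)^2\big)-\tfrac12\mathcal C(g)\Big\},\qquad B=\max_{0\le N\le 2n}\log\mathbb E\big[e^{G_N/32}\big]. \tag{6}$$

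Thus $G_N/N$ is a variance-penalized divergence estimate between two background samples. The *capacity* $B$ measures its overfitting and does not depend on $S$. We always have $B\le n/2$, because $G_N\le 8N$. If $\Gamma$ has dimension $d$ modulo constants, then $B\le d$ for every $P$ (Appendix C).

### 3.2 Detection Algorithm

**Algorithm 1** (Decoy test at level $e^{-t}$).

1. Take $X_1,\dots,X_n\sim Q$, decoys $X_{n+1},\dots,X_{2n}\sim P$, and $Y_1,\dots,Y_{2n}\sim P$, all independent.
2. Pass the $2n$ pairs, in uniformly random order, to an optimizer for
$$J(g)=\sum_{j\le 2n}\max\big\{2a_j(g)-a_j(g)^2,\,-63\big\}-\mathcal C(g). \tag{7}$$
Call its output $\hat g$.
3. Set $\hat a_j=a_j(\hat g)$ if $|1-a_j(\hat g)|\le 8$, and $\hat a_j=1$ otherwise.
4. Compute $T=\sum_{j\le n}\hat a_j-\sum_{j>n}\hat a_j$. Reject $Q=P$ if $T>2\big(t\sum_j\hat a_j^2\big)^{1/2}$.

The term $a_j(g)^2$ in (7) is the variance penalty, estimated by paired differences. The statistic is evaluated on the training data. Overfitting largely cancels because the critic fits the decoys as well as it fits the background part of the sample from $Q$.

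**Theorem 1** (Square-root law). *Let $t\ge1$. If $Q=P$, then Algorithm 1 rejects with probability at most $e^{-t}$, whatever the optimizer.*

*Suppose that (1) holds with $\epsilon\le1/2$ and that $J(\hat g)\ge\sup J-\eta$ almost surely. There is an absolute constant $C$ such that the test rejects with probability at least $1-e^{-t}$ whenever*

$$n\,D_{\mathcal C}(Q\|P)\ \ge\ C\big(\sqrt{Bt}+t+\epsilon B+\eta\big). \tag{8}$$

The proof is in Appendix B.

**Remark 2.** Suppose $D_{\mathcal C}\asymp\epsilon$, $1\le B\ll n$ and $\eta\lesssim\sqrt B$. At fixed confidence, (8) then asks for only $n\epsilon\gtrsim\sqrt B$ members of the sub-population. The theorem is statistical: for nonconvex problems we do not claim that a small $\eta$ can be reached efficiently.

Closure of $\Gamma$ under addition, which for networks means unrestricted width, cannot be dropped. The multiples of single threshold units on $\mathbb R^d$ have capacity $O(d\log n)$ by Sauer's lemma, yet they obey no square-root law.

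**Proposition 3.** *Let $n\ge d^2$ and $n\epsilon=d/(2560\log^2n)$. Consider alternatives (1) in which a hyperplane separates $S$ from $P$. For any test using the samples of Algorithm 1, the two worst-case error probabilities sum to at least $0.9-o(1)$ as $n\to\infty$.*

## 4 Results for Linear Critics

Let $\Gamma$ have dimension $d\ge1$ modulo constants. For example, $\Gamma$ may be the last layer of a pretrained network. We observe $n$ samples from $Q$ and $m$ from $P$, and test

$$H_0:\ Q=P\qquad\text{against}\qquad H_1:\ Q\ge(1-\epsilon)P\ \text{ and }\ \Delta_\Gamma(Q,P)\ge\Delta .$$

The first condition in $H_1$ restates (1), and it is vacuous for $\epsilon=1$. Call $(n,m)$ *$t$-sufficient* if some test has both error probabilities at most $e^{-t}$, uniformly over $H_0$ and $H_1$.

**Theorem 4** (Sample complexity). *There are absolute constants $c,C>0$ such that the following hold for $0<\epsilon\le1$, $0<\Delta\le\epsilon/120$ and $t\ge2$.*

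*(a) If $\min(n,m)\,\Delta\ge C(\sqrt{dt}+t+\epsilon d)$, then $(n,m)$ is $t$-sufficient.*

*(b) If $\min(n,m)\,\Delta\ge C\sqrt d$ and $\max(n,m)\,\Delta\ge C\epsilon d$, then $(n,m)$ is $2$-sufficient, with a test that runs in polynomial time given the features.*

*(c) For every $\Gamma$, $t$-sufficiency requires $\min(n,m)\,\Delta\ge c(\sqrt{dt}+t)$.*

*(d) For the linear functions on $\mathbb R^d$, it also requires $\max(n,m)\,\Delta\ge c\,\epsilon d$.*

Parts (a) and (b) are proved in Appendices C and D. The lower bounds, including Proposition 3, are proved in Appendix E.

**Remark 5.** Take $m=n$ and fixed confidence. For unrestricted alternatives the sample complexity is $d/\Delta$, so the Gaussian rate $\sqrt d/\Delta$ for Hotelling's problem fails in general. For $\epsilon\le d^{-1/2}$ the complexity is exactly of order $\sqrt d/\Delta$, for every feature map. By (b), a reference sample of size $Cd/\Delta$ restores the rate $\sqrt d/\Delta$ for the other sample against all alternatives.

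## 5 Applications

### 5.1 Counting a Sub-Population Without Finding It

Keep $\Gamma$ as in Section 4 and take the pairs of Algorithm 1. Let $\hat a$ be the least-squares fit of the all-ones vector by the vectors $a(g)$, without clipping. Form $T$ as before and set $\hat\epsilon=T/n$. Measure the imperfection of the separation by

$$\gamma=\inf_{h\in\Gamma}\Big\{E_S\big[(h-E_P[h]-1)^2\big]+\frac4\epsilon\,\mathrm{Var}_P[h]\Big\}.$$

**Theorem 6.** *Assume (1) with $\epsilon>0$, and put $r_n=\sqrt{\epsilon/n}+\sqrt d/n$.*

*(a) We have $\mathbb E(\hat\epsilon-\epsilon)_+\le Cr_n$ and $\mathbb E(\epsilon-\hat\epsilon)_+\le Cr_n+\epsilon(\gamma+d/n)$.*

*(b) Let $\Gamma$ be the linear functions on $\mathbb R^d$, with $2\le d\le n$. For every rule that selects one of $X_1,\dots,X_n$, there are $P$ and $S$ with $\gamma=0$ for which the selected point comes from $S$ with probability at most $32n\epsilon/d+2^{1-d}$.*

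Thus, when $\sqrt d\ll n\epsilon\ll d\ll n$ and $\gamma\to0$, we have $\hat\epsilon/\epsilon\to1$ in probability. In the same regime no method can reliably name a single member. The proof is in Appendix F.

### 5.2 Kernels and Finite Alphabets

Let $\Gamma$ be a separable reproducing kernel Hilbert space with $\mathcal C(g)=\mu\|g\|^2$. Suppose its covariance operator $\Sigma_P$ under $P$ has finite trace. Appendix C shows that

$$B\le\mathrm{tr}\big[\Sigma_P\big(\Sigma_P+\tfrac{\mu}{4n}\big)^{-1}\big]. \tag{9}$$

Suppose the eigenvalues of $\Sigma_P$ are $O(j^{-2\beta})$ with $\beta>1/2$. Suppose also that some $h$ with $\|h\|=O(1)$ satisfies $E_S[h]-E_P[h]=1$, $\mathrm{Var}_S[h]\le1$ and $\mathrm{Var}_P[h]\le\epsilon$. Take $\mu=n\epsilon$. A small multiple of $h$ gives $D_{\mathcal C}\gtrsim\epsilon$, and (9) gives $B\lesssim\epsilon^{-1/(2\beta)}$. Theorem 1 therefore detects weights $\epsilon\gtrsim n^{-4\beta/(4\beta+1)}$, with no condition on the eigenfunctions. Requiring the signal to exceed the capacity bound would give only $n^{-2\beta/(2\beta+1)}$.

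Now let $\Gamma$ be all functions on $d+1$ letters, and let $q,p$ be the mass functions. The critic $(q-p)/(q+p)$ shows that $\Delta_\Gamma$ is at least the squared Hellinger distance. Closeness testing at squared Hellinger distance $\Delta\le d^{-1/2}$ takes order $d^{3/4}/\Delta$ samples (Diakonikolas & Kane, 2016; Daskalakis et al., 2018). Against sub-populations of weight at most $d^{-1/2}$, Theorem 4 reduces this to $O(\sqrt d/\Delta)$.

## A Notation and Standard Inequalities

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|o\|_0$ for the number of nonzero entries of $o$. Suprema and optimizers are assumed measurable. Besides the inequalities of Hoeffding and Bernstein, we use three facts.

**(F1)** Talagrand's inequality (Boucheron et al., 2013). If $\Phi$ is convex and $L$-Lipschitz, $\xi$ has independent uniform signs and $u\ge1$, then $|\Phi(\xi)-\mathbb E\Phi(\xi)|\le CL\sqrt u$ with probability at least $1-2e^{-u}$.

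**(F2)** Negative association (Joag-Dev & Proschan, 1983). Let $I$ be a uniformly random subset of a given size, and let the weights $w_j$ all have one sign. Then $\mathbb E\exp(\sum_{j\in I}w_j)\le\prod_j\mathbb E\exp(w_j1_{j\in I})$. This has two consequences.

- Applying Hoeffding's bound to the positive and negative parts of an arbitrary vector $w$ gives $\sum_{j\in I}w_j\ge\mathbb E\sum_{j\in I}w_j-|w|\sqrt u$ with probability at least $1-2e^{-u}$.
- The overlap $O$ of two independent uniform $q$-subsets of a $d$-set satisfies $\mathbb Ee^{xO}\le\exp\big(q^2(e^x-1)/d\big)$ for $x\geq 0$.

**(F3)** Self-bounding functions (Boucheron et al., 2013). Let $Z\ge0$ be a function of independent variables, and let $Z_j$ not depend on the $j$th. If $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$, then $\log\mathbb Ee^{xZ}\le(e^x-1)\mathbb EZ$.

## B Proof of the Square-Root Law

If $Q=P$, the random ordering makes $\hat a$ exchangeable. The differences $\hat a_j-\hat a_{n+j}$ are therefore invariant in law under sign changes, and their squares sum to at most $2|\hat a|^2$. Hoeffding's inequality gives the level.

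For the power, put $u=t+3$. Let $K$ be the set of $j\le n$ for which $X_j$ was drawn from $S$. Write $k=|K|$, $K^c=\{1,\dots,2n\}\setminus K$ and $\rho=k/(2n-k)$. Given $K$, the pairs in $K^c$ are i.i.d. from $P\times P$ and independent of the others.

An *extended critic* is $f=(g,o)\in\Gamma\times\mathbb R^{2n}$. Define

$$a(f)=a(g)+o,\qquad \mathcal C(f)=\mathcal C(g)+64\|o\|_0,\qquad s(f)=\sum_{j\in K}a_j(f),\qquad r(f)=\sum_{j\in K^c}a_j(f),$$

$$J_0(f)=2r(f)-|a(f)|^2-\mathcal C(f),\qquad J(f)=2s(f)+J_0(f).$$

The extended cost is even and satisfies (2). Maximizing $J(g,o)$ over $o$ gives (7), and a maximizer yields the scores of step 3. Hence $\hat a=a(\hat f)$ for some $\hat f$ with $J(\hat f)\ge\sup J-\eta$. Write $\hat s=s(\hat f)$ and $\hat r=r(\hat f)$.

**Lemma 7.** *With probability at least $1-2e^{-u}$, we have $T\ge\hat s-\rho\hat r-2|\hat a|\sqrt u$.*

*Proof.* With $I=\{1,\dots,n\}\setminus K$, we have $T=\hat s-\hat r+2\sum_{j\in I}\hat a_j$. Given $K$, the law of $\hat a$ is invariant under permutations of $K^c$. We may thus treat $I$ as an independent uniform $(n-k)$-subset of $K^c$. The mean of $T$ over $I$ is $\hat s-\rho\hat r$, and (F2) applies. □

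Next we show that clipping does not increase the order of the capacity.

**Lemma 8.** *Let $\bar B=64(B+u)$. With probability at least $1-e^{-u}$, every extended critic satisfies*

$$4r(f)-\tfrac12|a(f)|^2-\mathcal C(f)\le\bar B. \tag{10}$$

*Proof.* Condition on $K$. For $I\subset K^c$, let $G(I)$ be the supremum in (6) computed on the pairs in $I$. Let $\Xi$ be the average of $e^{G(I)/32}$ over all such $I$. Since $\mathbb E\Xi\le e^B$, we have $\Xi\le e^{B+u}$ with probability at least $1-e^{-u}$.

Take any $f=(g,o)$. Let $O$ be the support of $o$ within $K^c$, and put

$$y=\sum_{j\in K^c\setminus O}\big(4a_j(g)-\tfrac12a_j(g)^2\big)-\mathcal C(g).$$

A fraction $2^{-|O|}$ of the sets $I$ avoid $O$. Inserting $g$ in $G(I)$ shows that its average over these sets is at least $y/2$. Jensen's inequality gives $\Xi\ge2^{-|O|}e^{y/64}$, so $y\le\bar B+45|O|$.

Each index in $O$ contributes at most $8-64$ to the left side of (10), and each index in $K$ contributes at most $0$. This proves (10). □

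For a fixed $h\in\Gamma$, let $f_h=(h,o)$ with $o_j=-a_j(h)\,1\{|a_j(h)|>8\}$. The key lemma says that the optimal value contains both the value of $f_h$ and the full value of fitting noise.

**Lemma 9** (Signal and overfitting add). *Fix $h\in\Gamma$ and $R>0$. With probability at least $1-4e^{-u}$,*

$$\sup_fJ(f)\ \ge\ J(f_h)+\sup_{|a(f)|\le R}J_0(f)-CR\sqrt u .$$

*Proof.* Let $\xi_j$ be independent uniform signs for $j\in K^c$, and let $\xi_j=0$ on $K$. Exchange $X_j$ and $Y_j$ whenever $\xi_j=-1$. This preserves the law of the data. It therefore suffices to prove the claim for the exchanged data, conditionally on $K$ and the original data.

Reparametrize by negating $o_j$ at the exchanged indices. With $v=1_K$, and with $a(f)$ computed on the original data, the objectives become

$$J^\xi(f)=2\langle\xi+v,a(f)\rangle-|a(f)|^2-\mathcal C(f),\qquad J_0^\xi(f)=2\langle\xi,a(f)\rangle-|a(f)|^2-\mathcal C(f).$$

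In this parametrization $f_h$ does not depend on $\xi$. Define

$$\Phi(\xi)=\sup_{|a(f)|\le R}\big\{J^\xi(f_h+f)-J^\xi(f_h)\big\},\qquad \Phi_0(\xi)=\sup_{|a(f)|\le R}J_0^\xi(f).$$

With $a=a(f)$ and $b=a(f_h)$, the expression inside the first supremum is

$$2\langle\xi+v-b,a\rangle-|a|^2-\mathcal C(f_h+f)+\mathcal C(f_h).$$

Add its values at $(\xi,f)$ and at $(-\xi,-f)$. The terms in $v-b$ cancel, and by (2) the sum is at least $2J_0^\xi(f)$. Hence $\Phi(\xi)+\Phi(-\xi)\ge2\Phi_0(\xi)$, and so $\mathbb E\Phi\ge\mathbb E\Phi_0$.

Both functions are finite suprema of affine functions of $\xi$ with gradients of norm at most $2R$. By (F1), $\Phi\ge\Phi_0-CR\sqrt u$ with probability at least $1-4e^{-u}$. Finally, $\sup J^\xi\ge J^\xi(f_h)+\Phi(\xi)$. □

**Lemma 10.** *If $D_{\mathcal C}>0$, there is $h\in\Gamma$ such that $J(f_h)\ge nD_{\mathcal C}-Cu$ with probability at least $1-2e^{-u}$.*

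*Proof.* By (5), $D_{\mathcal C}\le1/36$. Choose $h$ attaining at least half of the supremum in (3). Put $\delta=E_Q[h]-E_P[h]$, $W=3n(\mathrm{Var}_Q[h]+\mathrm{Var}_P[h])$ and $b_j=a_j(h)$. The $b_j$ are independent, $\sum\mathbb Eb_j=n\delta$, and by (5)

$$\sum_j\mathbb Eb_j^2=n\big(\mathrm{Var}_Q[h]+3\,\mathrm{Var}_P[h]+\delta^2\big)\le W.$$

By definition,

$$J(f_h)=2\sum_jb_j1\{|b_j|\le8\}-\sum_j\min(b_j^2,64)-\mathcal C(h).$$

The first sum has mean at least $n\delta-W/8$ and variance at most $W$. The second has mean at most $W$ and variance at most $64W$. By Bernstein's inequality, with probability at least $1-2e^{-u}$ the first is at least $n\delta-2W-Cu$ and the second is at most $2W+Cu$. Then

$$J(f_h)\ge2n\delta-6W-\mathcal C(h)-Cu\ge nD_{\mathcal C}-Cu.\qquad\square$$

*Proof of Theorem 1.* Bernstein's inequality gives $k\le\frac76\epsilon n+Cu$ with probability at least $1-e^{-u}$. Since $D_{\mathcal C}\le1/36$, condition (8) makes $n/u$ as large as we wish. On this event $k\le2n/3$, so $\rho\le1/2$ and $\rho\le2\epsilon+Cu/n$. As $B\le n/2$, it follows that

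$$\rho\bar B\le C(\epsilon B+u).$$

Intersect this event with those of Lemmas 7–10, using $R=\sqrt{2\bar B}$ and the $h$ of Lemma 10. The total failure probability is at most $10e^{-u}\le e^{-t}$.

If $J_0(f)\ge0$, then $r(f)\ge0$, and (10) gives $\frac12|a(f)|^2\le\bar B$. Since $J_0(0)=0$, the constraint $|a(f)|\le R$ in Lemma 9 can be dropped. Therefore

$$2\hat s=J(\hat f)-J_0(\hat f)\ge\sup J-\eta-\sup J_0\ge nD_{\mathcal C}-C\big(\sqrt{Bu}+u+\eta\big). \tag{11}$$

By (8), $\hat s\ge nD_{\mathcal C}/4$. Next we claim that

$$\hat r_++\tfrac14|\hat a|^2\le\hat s+\tfrac12(\bar B+\eta). \tag{12}$$

If $\hat r\ge0$, subtract (10) from $J(\hat f)\ge-\eta$. If $\hat r<0$, the inequality $J(\hat f)\ge-\eta$ already gives $|\hat a|^2\le2\hat s+\eta$. This proves (12).

Lemma 7 and (12) now give

$$T-2|\hat a|\sqrt t\ \ge\ \frac{\hat s}2-\frac{\rho(\bar B+\eta)}2-8\sqrt{u(\hat s+\bar B+\eta)}\ \ge\ \frac{\hat s}4-C\big(\sqrt{Bu}+u+\epsilon B+\eta\big).$$

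Since $u\le4t$, the right side is positive when the constant in (8) is large enough. □

## C Capacity Bounds and Proof of Theorem 4(a)

Let $0\preceq H\preceq I$, let $\xi$ have independent uniform signs, and let $\zeta$ be standard Gaussian. Then

$$\mathbb Ee^{\xi^\top H\xi/4}=\mathbb Ee^{\langle\xi,H^{1/2}\zeta\rangle/\sqrt2}\le\mathbb Ee^{\zeta^\top H\zeta/4}=\det(I-H/2)^{-1/2}\le2^{\mathrm{tr}H/2}. \tag{13}$$

If $\Gamma$ has dimension $d$ modulo constants, the vectors $a(g)$ form a subspace of dimension at most $d$. Let $H$ be the projection onto it. After random exchanges within pairs, $G_N\le8\xi^\top H\xi$. Hence $B\le d$.

For a kernel cost, write $a(g)=Ag$. The same argument applies with $H=A(A^*A+\mu)^{-1}A^*$. Let $Z=\mathrm{tr}H$, and let $Z_j$ be its value without pair $j$. Deleting a pair decreases the trace and increases the remaining diagonal entries, so $0\le Z-Z_j\le H_{jj}\le1$. By (13) and (F3), $\log\mathbb Ee^{G_N/32}\le\mathbb EZ$. The trace is concave in $A^*A$, whose mean is $2N\Sigma_P\preceq4n\Sigma_P$. This proves (9).

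For $\epsilon\le1/2$, Theorem 4(a) follows from Theorem 1 with $\mathcal C=0$, $\eta=1$ and sample size $\lfloor\min(n,m)/4\rfloor$. For $\epsilon>1/2$, use spare reference points to sample from $(Q+P)/2$. This has the form (1) with weight $1/2$, and its separation from $P$ is at least $(6/\Delta+1)^{-1}\ge\Delta/7$. □

## D Unequal Sample Sizes: Proof of Theorem 4(b)

**Step 1: a symmetric form of the mixture condition.** For every measurable set $U$,

$$|Q-P|(U)\le|Q(U)-P(U)|+4\epsilon\min\{P(U),Q(U)\}. \tag{14}$$

Indeed, the left side minus the first term on the right is twice the smaller of $(Q-P)_+(U)\le Q(U)$ and $(Q-P)_-(U)\le\epsilon P(U)$. This gives (14) directly if $\epsilon\ge1/2$. Otherwise use $P(U)\le2Q(U)$.

We use the mixture condition only through (14), which is symmetric in $P$ and $Q$. So assume that the larger sample comes from $P$.

**Step 2: whitening.** Let $\phi$ be a basis of $\Gamma+\mathbb R$, viewed as a map into $\mathbb R^p$ with $p=d+1$. For a large constant $L$, set

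$$N=\lceil L\sqrt p/\Delta\rceil,\qquad M=\lceil(1+\epsilon\sqrt p)N\rceil,\qquad \tau=N\sqrt p/M\ge1/3.$$

The test uses $2N$ samples from $Q$ and $M+2N$ from $P$. From $M$ samples of $P$ form $A=\sum_i\phi_i\phi_i^\top$. Let $U$ be the set of points where $\phi\notin\mathrm{range}(A)$ or $\phi^\top A^+\phi>1$. Put $\psi=(A^+)^{1/2}\phi\,1_{U^c}$, so that $|\psi|\le1$. For fresh $Y,Y'\sim P$ we claim that

$$\mathbb E\,P(U)\le2p/M,\qquad \mathbb E\langle\psi(Y),\psi(Y')\rangle^2\le16p/M^2. \tag{15}$$

To see this, append $Y$ to the $M$ points and consider the hat matrix, a projection of rank at most $p$. Its diagonal entry at $Y$ has mean at most $p/M$ by exchangeability, and it exceeds $1/2$ when $Y\in U$.

Now append both points. The off-diagonal entry at $(Y,Y')$ has mean square at most $p/M^2$. If both points lie outside $U$, this entry equals $F_{12}/\det(I+F)$, where $F$ is the Gram matrix of $\psi(Y),\psi(Y')$. As $\det(I+F)\le4$, this proves (15).

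**Step 3: the test.** Take fresh $X_j\sim Q$ and $Y_j\sim P$ for $j\le2N$, and put $w_j=\psi(X_j)-\psi(Y_j)$. Define

$$T_1=\sum_{j\le N}\big(1_U(X_j)-1_U(Y_j)\big),\qquad T_2=\sum_{i\le N<j}\langle w_i,w_j\rangle,\qquad T_3=\sum_{i\le N<j}\langle w_i,w_j\rangle^2.$$

Reject if $T_1^2>100p$ or $T_2^2+T_3>1000\tau^2$.

Conditionally on $A$, let $\nu=N^2|\mathbb Ew_1|^2$ and $\sigma=N\|\mathbb Ew_1w_1^\top\|_F$. Expanding the inner product of two independent sums gives

$$\mathbb ET_2=\nu,\qquad\mathrm{Var}\,T_2\le2\nu\sigma+\sigma^2,\qquad\mathbb ET_3=\sigma^2,\qquad\mathrm{Var}\,T_3\le8\sigma^3+16\sigma^2. \tag{16}$$

The last two relations are the first two applied to the vectors $w_jw_j^\top$, using $|\langle w_i,w_j\rangle|\le4$.

Under $H_0$, (15) gives $\mathbb ET_1^2\le4p$ and $\mathbb E[T_2^2+T_3]\le2\,\mathbb E\sigma^2\le128\tau^2$. The level is therefore below $1/3$.

**Step 4: power.** Under $H_1$, choose $h=\theta\cdot\phi$ with $E_P[h]=0$, $E_Q[h]=\sqrt\Delta$ and $\mathrm{Var}_Q[h]+\mathrm{Var}_P[h]\le1$. With probability at least $0.8$, both $P(U)\le20p/M$ and $\theta^\top A\theta\le10M$. Fix such an $A$, and put $\beta=|Q(U)-P(U)|$.

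If $\beta\ge\Delta/16$, then $|\mathbb ET_1|=N\beta\ge L\sqrt p/16$ and $\mathrm{Var}\,T_1\le40p+N\beta$. For large $L$ the test rejects with probability at least $0.9$.

Otherwise, (14) and $M\ge L\epsilon p/\Delta$ give $|Q-P|(U)\le\Delta/8$. Since $E_Q[h^2]+E_P[h^2]\le2$, Cauchy–Schwarz gives $|\int_Uh\,d(Q-P)|\le\sqrt\Delta/2$. Hence

$$\langle A^{1/2}\theta,\mathbb Ew_1\rangle=\int_{U^c}h\,d(Q-P)\ge\sqrt\Delta/2,\qquad\text{so}\qquad\nu\ge\frac{N^2\Delta}{40M}\ge\frac{L\tau}{40}.$$

Fix a large constant $C_1$. If $\sigma\ge C_1\tau$, then (16) and $\tau\ge1/3$ give $T_3\ge\sigma^2/2>1000\tau^2$ with probability at least $0.9$. If $\sigma<C_1\tau$ and $L$ is large compared with $C_1$, they give $T_2\ge\nu/2>32\tau$ with that probability.

The power is thus at least $0.72$. A majority vote over a constant number of repetitions reduces both errors to $e^{-2}$. □

## E Lower Bounds

*Proof of Theorem 4(c).* We use the second-moment method (Ingster & Suslina, 2003). Let $\mathcal L$ be the likelihood ratio of a mixture of alternatives with respect to a null. A test with both errors at most $e^{-t}$ forces $(1-e^{-t})^2\le e^{-t}\,\mathbb E\mathcal L^2$, by Cauchy–Schwarz. Hence

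$$\log\mathbb E\mathcal L^2\ge t/2. \tag{17}$$

Choose points $x_0,\dots,x_d$ on which $\Gamma+\mathbb R$ takes arbitrary values. Let $R$ be a distribution on these points, and let $I$ be a set with $R(I)=\pi\in[12\Delta,60\Delta]$. Note that $\pi\le\epsilon/2$. Define

$$dR_I^\pm=\big(1+c_\pm(1_I-\pi)\big)\,dR,\qquad c_+=1,\quad c_-=-1/(1-\pi).$$

Both $(Q,P)=(R_I^+,R)$ and $(Q,P)=(R,R_I^-)$ satisfy $Q\ge(1-\pi)P$. In both cases the critic $1_I$ gives $\Delta_\Gamma\ge\pi/12\ge\Delta$.

We compare these pairs with the null $(R,R)$. Only one sample changes its law. Its size is $\ell=n$ in the first case and $\ell=m$ in the second. We treat the cases together, using $1\le c_\pm^2\le4$.

A fixed $I$ with $\pi=12\Delta$ gives $\mathbb E\mathcal L^2\le e^{48\ell\Delta}$. So $\ell\Delta\ge t/96\ge1/48$. If $12\ell\Delta>d$, the claim follows.

Otherwise set $w=\min(1,d/\ell)$ and $R=(1-w)\delta_{x_0}+\frac wd\sum_{i\ge1}\delta_{x_i}$. Let $I$ be a uniform subset of $\{x_1,\dots,x_d\}$ of size $q=\lceil12\Delta d/w\rceil\le d$. Then $\pi=qw/d$ lies in $[12\Delta,12\Delta+1/\ell]\subset[12\Delta,60\Delta]$. With $x=c_\pm^2\ell w/d\le4$ and an independent copy $I'$, (F2) gives

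$$\mathbb E\mathcal L^2=\mathbb E\Big(1+c_\pm^2\big(\tfrac wd|I\cap I'|-\pi^2\big)\Big)^\ell\le\exp\Big(\frac{q^2}d\,(e^x-1-wx)\Big).$$

Either $w=1$ or $x\ge1$, and in both cases $e^x-1-wx\le Cx^2$. Since $qx=c_\pm^2\ell\pi$, we obtain $\log\mathbb E\mathcal L^2\le C(\ell\Delta)^2/d$. Now (17) gives $\ell\Delta\ge c\sqrt{dt}$. □

The next construction hides a linear constraint in an ill-conditioned covariance, in the spirit of Kong & Valiant (2018). For $\theta\in\mathbb R^{d-1}$ and $z\in\{0,1\}$, let $\nu_z$ be the law of $(\zeta,\theta\cdot\zeta+z)$, where $\zeta\sim N(0,I_{d-1})$. The linear critic $h(x)=x_d-\theta\cdot x_{1:d-1}$ equals $z$ under $\nu_z$ and vanishes at the origin.

**Lemma 11.** *Draw $\theta\sim N(0,\sigma^2I)$, and then draw $k<d$ independent points from $\nu_{z_1},\dots,\nu_{z_k}$. As $\sigma\to\infty$, the total variation distance between their joint law and the law for $z=0$ tends to zero.*

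*Proof.* The Gram matrix $F$ of $\zeta_1,\dots,\zeta_k$ is almost surely invertible. Given these vectors, the last coordinates have law $N(z,\sigma^2F)$, whose distance from $N(0,\sigma^2F)$ tends to zero. Apply dominated convergence. □

*Proof of Theorem 4(d).* With $w=\Delta/\epsilon$, let

$$P=(1-w)\delta_0+w\nu_0,\qquad Q=(1-w)\delta_0+w\big((1-\epsilon)\nu_0+\epsilon\nu_1\big).$$

Then $Q\ge(1-\epsilon)P$. The critic $h$ is zero under $P$ and Bernoulli($\Delta$) under $Q$, so $\Delta_\Gamma\ge\Delta$.

Compare $(Q,P)$ with $(P,P)$, mixing both over $\theta$. The set of draws that do not come from $\delta_0$ has the same law in both experiments. By Markov's inequality, its size is at least $d$ with probability at most $w(n+m)/d$. By Lemma 11, the two mixtures are within $w(n+m)/d+o(1)$ in total variation. A successful test therefore forces $w(n+m)/d\ge1-2e^{-2}$. □

*Proof of Proposition 3.* Let $b^2=16\log n$, and let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $P$ be $N(0,I)$ conditioned on $\theta\cdot x<b/2$, and let $S$ be $N(b\theta,I)$ conditioned on $\theta\cdot x>b/2$. Removing the conditioning changes the law of the data by at most $4/n$ in total variation.

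With probability at least $0.9$, the number $k$ of draws from $S$ is at most $d/b^4$. Fix such a $k$, and let $O$ be the overlap of two independent uniform $k$-subsets of $\{1,\dots,n\}$. Against the standard Gaussian null,

$$\mathbb E\mathcal L^2=\mathbb Ee^{b^2O\,\theta\cdot\theta'}\le\mathbb Ee^{b^4O^2/(2d)}\le\mathbb Ee^{O/2}\le e^{k^2/n}\le e^{b^{-8}}\to1.$$

The mixture is therefore within $0.1+o(1)$ of the null in total variation. □

## F Proof of Theorem 6

*(a)* Use the notation of Appendix B, including the random exchanges of Lemma 9. Let $H$ be the projection onto $\{a(g):g\in\Gamma\}$ for the original data. The least-squares fit to the exchanged data satisfies

$$\hat s=v^\top H(v+\xi),\qquad\hat r=\xi^\top H(v+\xi),\qquad|\hat a|^2=(v+\xi)^\top H(v+\xi).$$

As in Lemma 7, $T=\hat s-\rho\hat r+Z$, where $Z$ is the error of sampling without replacement. It satisfies $\mathbb EZ^2\le C\,\mathbb E|\hat a|^2\le C(n\epsilon+d)$. Thus

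$$T-n\epsilon=\big[k-n\epsilon+(1-\rho)\,v^\top H\xi+Z\big]-|v-Hv|^2-\rho\,\xi^\top H\xi .$$

The bracket has mean absolute value at most $C\sqrt{n\epsilon+d}$. Both subtracted terms are nonnegative, which gives the first bound.

For the second bound, $\mathbb E[\rho\,\xi^\top H\xi]\le d\,\mathbb E[k/n]=\epsilon d$. Also, for every square-integrable critic $h$,

$$\mathbb E|v-Hv|^2\le\mathbb E|v-a(h)|^2\le n\epsilon\,E_S\big[(h-E_P[h]-1)^2\big]+4n\,\mathrm{Var}_P[h].$$

Take the infimum over $h$ and divide by $n$.

*(b)* Put $w=d/(32n)$. We may assume $\epsilon\le w$, since otherwise the bound exceeds one. Take $P=(1-w)\delta_0+w\nu_0$ and $S=\nu_1$, so that $\gamma=0$.

The number of nonzero points among the $4n$ observations has mean at most $5d/32$. By Chernoff's bound it is at least $d$ with probability at most $(5e/32)^d\le2^{-d}$. Mix over $\theta$ and apply Lemma 11. Up to $2^{-d}+o(1)$ in total variation, the joint law of the data and of $K$ is unchanged if the members are drawn from $\nu_0$ instead of $\nu_1$.

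In that model, given the data, each $X_j$ is a member with probability at most $\epsilon/(\epsilon+(1-\epsilon)w)\le\epsilon/w$. Averaged over $\theta$, any rule therefore succeeds with probability at most $32n\epsilon/d+2^{-d}+o(1)$. For large $\sigma$, some $\theta$ gives the stated bound. □
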